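# Learning Convex Sets in Gaussian Space With $\exp(\tilde\Theta(\sqrt d/\epsilon))$ Samples: A Perspective From Closest Counterfactuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex sets in $\mathbb R^d$ can be learned to error $\epsilon$ under the Gaussian distribution from $d^{O(\sqrt d/\epsilon^2)}$ examples, and $2^{\Omega(\sqrt d)}$ examples are necessary. Both bounds date from 2008, and they leave the dependence on $\epsilon$ open. We determine it up to logarithmic factors in the exponent. For $d^{-1/2}\le\epsilon\le10^{-3}$, the complexity is $\exp(\tilde\Theta(\sqrt d/\epsilon))$. The same holds for the sample complexity of agnostic learning and of convexity testing.

The main step compares a convex set, near each point, with its tangent halfspace at the closest counterfactual of that point. Smoothing at scale $\sigma$ can blur a region of measure about $\sigma d^{1/4}$. We show that it moves the decision boundary across a region of measure only $O(\sigma^2\sqrt d+\sigma)$. This leads to a simple algorithm, which also achieves error $O(\mathrm{opt})+\epsilon$ under arbitrary label noise. The lower bound holds even for learners that query closest counterfactuals adaptively.

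## 1 Introduction

Convex sets under the standard Gaussian distribution are a basic nonparametric class in learning theory. Klivans, O'Donnell and Servedio (2008) showed that they can be learned to error $\epsilon$ in time $d^{O(\sqrt d/\epsilon^2)}$. They also showed that $2^{\Omega(\sqrt d)}$ examples are needed for a small constant $\epsilon$. Chen et al. (2017) obtained the same two bounds for testing convexity from examples.

These bounds nearly agree for constant $\epsilon$, but they separate quickly as $\epsilon$ decreases. At $\epsilon=d^{-1/4}$, the upper bound is already exponential in $d$ and the lower bound is still $2^{\Omega(\sqrt d)}$. To our knowledge, neither has been improved by a power of $\epsilon$ in the exponent. We ask: *how accurately can a convex classifier be learned from a given number of Gaussian examples?*

The known upper bound approximates the indicator of the set by a polynomial. A polynomial of degree about $\sigma^{-2}$ resolves features of width $\sigma$, so the analysis charges for a whole layer of that width around the boundary. This layer can have measure of order $\sigma d^{1/4}$, which gives the degree $\sqrt d/\epsilon^2$. A classifier, however, only needs the polynomial to cross $1/2$ in the right place.

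To locate the crossing, we use an idea from the work of Dissanayake and Dutta (2024) on model reconstruction. The closest counterfactual of a point determines a tangent halfspace. For a convex classifier this halfspace errs on one side only, so its error is a difference of volumes. They use this fact to analyze circumscribed polytopes in fixed dimension, and they group queries into *inverse counterfactual regions* by the counterfactual they receive.

We use the same two devices inside a proof, and our learner sees only labeled examples. Smoothing a halfspace does not move its boundary. The effect of smoothing a convex set is therefore controlled by a difference of volumes, and that difference is of second order in $\sigma$. Our contributions are as follows.

**A second-order bound on decision boundary shift:** Applying Gaussian noise at scale $\sigma$ to a convex set and thresholding at $1/2$ changes the set by measure $O(\sigma^2\sqrt d+\sigma)$. Corrupting a fraction $\xi$ of the labels adds only $O(\xi)$ (Theorem 3.2).

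**A faster learning algorithm:** For $\epsilon\ge d^{-1/2}$, convex sets can be learned to error $50\,\mathrm{opt}+\epsilon$ in time $d^{O((\sqrt d/\epsilon)\log(1/\epsilon))}$ (Theorem 3.4). That many examples also suffice for proper learning to error $\mathrm{opt}+\epsilon$ and for testing convexity (Corollary 3.5).

**Lower bounds with the same power of $\epsilon$:** Noiseless learning and convexity testing each require $\exp(\Omega(\sqrt d/\epsilon))$ examples. The learning bound also holds for adaptive counterfactual queries (Theorem 3.6).

***Related Works:*** Klivans et al. (2008) combine the low-degree algorithm of Linial, Mansour and Nisan (1993) with the bound $O(d^{1/4})$ of Ball (1993) on the Gaussian surface area of convex sets. Nazarov (2003) showed that this bound is tight, using random polytopes. Our surface area estimate adapts Nazarov's proof of the upper bound. Our lower bounds use random polytopes as Klivans et al. and Chen et al. do, with the facets placed farther from the origin.

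Pesenti, Slot and Wiedmer (2026) brought the running time of agnostic learning down to $d^{\tilde O(\sqrt d/\epsilon^2)}$ by truncating the noise operator; see also Tikhonov and Vasilyan (2026). We use the same truncation, and our gain comes from analyzing its threshold. Their guarantee is $\mathrm{opt}+\epsilon$, which we attain with fewer examples but not in less time. Lange, Marcussen and Vasilyan (2026) record the statistical query lower bound $2^{\Omega(\sqrt d+\log(d)/\epsilon^2)}$ for that stronger task.

Smoothing followed by thresholding is the scheme of Merriman, Bence and Osher (1992). It is known to move a smooth boundary by a distance of order $\sigma^2$ times the mean curvature as $\sigma\to0$ (Evans, 1993). We need an estimate that is uniform over all convex sets and explicit in $d$.

For monotone Boolean functions, the exponent $\tilde\Theta(\sqrt d/\epsilon)$ is known (Bshouty and Tamon, 1996; Blais et al., 2015). There it comes from Fourier concentration at degree $\sqrt d/\epsilon$. The corresponding Hermite concentration for convex sets is at degree $\sqrt d/\epsilon^2$, so that argument does not transfer.

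Polytope approximation in Gaussian space is studied by De, Nadimpalli and Servedio (2024), Nadimpalli (2026), and Gorodzha, Hoehner and Kur (2026). The resulting general bound is $\exp(O_\epsilon(d))$ facets, which does not yield subexponential learners.

## 2 Preliminaries

**Notations:** Throughout, $d\ge2$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$. The vectors $X,G\sim\gamma$ and the scalar $Z\sim N(0,1)$ are independent. We write $\Phi$ for the distribution function of $Z$, and $\bar\Phi=1-\Phi$. The Euclidean norm is $|\cdot|$, and $u_\pm=\max(\pm u,0)$. Norms of functions are taken in $L^2(\gamma)$. The letters $C,c$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\log(d/\epsilon)$.

**Problem Setting:** A learner receives independent examples $(X,Y)$ with $X\sim\gamma$ and $Y\in\{0,1\}$. The error of a set $A$ is $\mathrm{err}(A)=\mathbb P[Y\ne\mathbf 1_A(X)]$, and $\mathrm{opt}$ is the infimum of $\mathrm{err}(K)$ over convex sets $K$. In the *noiseless* case, $Y=\mathbf 1_K(X)$ for a convex $K$, so that $\mathrm{err}(A)=\gamma(A\triangle K)$.

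A *convexity tester* receives examples labeled by an arbitrary measurable set $A$. It must accept if $A$ is convex, and reject if $\gamma(A\triangle K)\ge\epsilon$ for every convex $K$. All algorithms must succeed with probability at least $2/3$.

**Definition 2.1 (Noise Operator).** For $\sigma\in(0,1)$ and $\rho=\sqrt{1-\sigma^2}$, let $T_\rho f(x)=\mathbb E f(\rho x+\sigma G)$.

The orthonormal Hermite polynomials $\psi_\alpha$, for $\alpha\in\mathbb N^d$, satisfy $T_\rho\psi_\alpha=\rho^{|\alpha|}\psi_\alpha$, where $|\alpha|$ is the total degree.

**Background on Geometry of Convex Sets:** A *convex body* is a compact convex set with nonempty interior. Its outer unit normal at $z\in\partial K$ is $\nu(z)$, and its Gaussian surface area is $\Gamma(K)=\int_{\partial K}\varphi\,dS$. The functional $\Gamma$ is continuous on convex bodies in the Hausdorff metric. We also use that $\gamma$ is log-concave (Prékopa, 1973): for convex sets $A,B$ and $0<\lambda<1$,
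$$\gamma(\lambda A+(1-\lambda)B)\ge\gamma(A)^\lambda\gamma(B)^{1-\lambda}.$$

**Definition 2.2 (Closest Counterfactual).** A closest counterfactual of $x$ with respect to $K$ is a point of $\partial K$ nearest to $x$. The *signed distance* $s(x)$ is the distance to that point, taken with a minus sign if $x\in K$. A *counterfactual query* at $x$ returns $\mathbf 1_K(x)$ and a closest counterfactual, if one exists, with ties broken by a fixed rule.

The signed distance of a convex body is convex, since it is the supremum of the signed distances to the supporting halfspaces. It satisfies $|\nabla s|=1$ almost everywhere.

The points with closest counterfactual $z$ form a ray along the normal at $z$. This is the inverse counterfactual region of $z$. The next lemma is the standard formula for integrating over these rays (proof in Appendix A.1).

**Lemma 2.3.** *Let $K$ be a convex body with $C^2$ boundary. For each $z\in\partial K$ there is a nondecreasing function $J_z:\mathbb R\to[0,\infty)$ with $J_z(0)=1$ and the following properties. If $J_z(r)>0$, then $z$ is the unique closest counterfactual of $z+r\nu(z)$, and $s(z+r\nu(z))=r$. For every measurable $g\ge0$,*
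$$\int g\,d\gamma=\int_{\partial K}\int_{\mathbb R}g(z+r\nu(z))\,m_z(r)\,dr\,dS(z),\qquad m_z(r)=\varphi(z+r\nu(z))\,J_z(r).\tag{1}$$

## 3 Main Results

We first bound the boundary measure of a convex set in terms of its volume. We then use this bound to control the decision boundary under smoothing, and derive the learning algorithm. The last subsection gives the lower bounds.

### 3.1 Surface area and inverse counterfactual regions

The shift of the boundary will be governed by the ratio $\Gamma(K)^2/\gamma(K)$. Ball's bound alone controls this ratio poorly for small sets, so we need a version that depends on the volume.

**Lemma 3.1.** *Every convex body $K\subset\mathbb R^d$ satisfies the following.*

*(a) $\Gamma(K)^2\le500+60\sqrt d\,\gamma(K)$.*

*(b) $\int_{\partial K}\langle z,\nu(z)\rangle_+\,\varphi(z)\,dS(z)\le\sqrt d$.*

*(c) $\gamma(K\triangle\rho^{-1}K)\le2\sqrt d\,\log(1/\rho)$ for all $\rho\in(0,1)$.*

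Part (a) combines two estimates. Boundary points with small $\langle z,\nu\rangle$ have heavy inverse counterfactual regions, and these regions are disjoint. Boundary points with large $\langle z,\nu\rangle$ are controlled by the divergence theorem. Appendix A.2 gives the details.

### 3.2 Decision boundary shift under smoothing

Our main structural result concerns a possibly corrupted indicator $f$ of a convex set. It bounds the measure of the points that the smoothed function fails to classify with margin $\eta$.

**Theorem 3.2.** *Let $K\subseteq\mathbb R^d$ be convex, let $f:\mathbb R^d\to[0,1]$ be measurable, and put $\xi=\mathbb E|f(X)-\mathbf 1_K(X)|$. Let $0<\sigma\le1/2$, $\rho=\sqrt{1-\sigma^2}$, $h=T_\rho f$ and $0\le\eta\le1/12$. Then*
$$\gamma\Big(\{x\in K:h(x)\le\tfrac12+\eta\}\cup\{x\notin K:h(x)\ge\tfrac12-\eta\}\Big)\le49\,\xi+C\big(\sigma^2\sqrt d+\sigma+\eta\big).$$

The proof, in Appendix A.3, has three steps.

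1. At each point we compare $f$ with the tangent halfspace at the closest counterfactual. This halfspace contains the body, so the average discrepancy is at most $\xi$ plus a difference of volumes. Log-concavity makes that difference second order.
2. The halfspace does not change along an inverse counterfactual ray. A convexity argument then shows that the misclassified length of the ray is at most a constant times the integral of the discrepancy along it.
3. To pass from length to Gaussian measure, we bound the variation of $m_z$ near the boundary. This is also a second-order term.

**Remark 3.3 (The term $\sigma$).** This term cannot be removed. The slab $\{|x_1|\le\sigma/2\}$ has measure of order $\sigma$, and its smoothed indicator is below $1/2$ everywhere. The term is dominated by $\sigma^2\sqrt d$ when $\sigma\ge d^{-1/2}$.

### 3.3 Learning convex sets

Theorem 3.2 allows us to take $\sigma^2$ of order $\epsilon/\sqrt d$, whereas approximating the indicator itself calls for $\epsilon^2/\sqrt d$. For a small absolute constant $c_0$, set
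$$\eta=c_0\epsilon,\qquad\sigma^2=\min\Big\{\frac{\eta}{\sqrt d},\ \eta^2\Big\},\qquad k=\Big\lceil\frac{3\log(1/\eta)}{\sigma^2}\Big\rceil,\qquad M=\binom{d+k}{k}.\tag{2}$$

> **Algorithm 1: Smoothed Low-Degree Classifier**
>
> **Require:** the parameters in (2), and $\rho=\sqrt{1-\sigma^2}$
>
> 1. Draw $n=\lceil M/\eta^3\rceil$ examples $(X_i,Y_i)$.
> 2. For each $|\alpha|\le k$, compute $\hat c_\alpha=\frac1n\sum_iY_i\,\psi_\alpha(X_i)$.
> 3. Form $p=\sum_{|\alpha|\le k}\rho^{|\alpha|}\hat c_\alpha\psi_\alpha$.
> 4. **Return** $\hat K=\{x:p(x)\ge1/2\}$.

**Theorem 3.4.** *For every $\epsilon\in(0,1/2)$, Algorithm 1 uses $\mathrm{poly}(M,1/\epsilon)$ examples and arithmetic operations. With probability at least $0.9$, its output satisfies*
$$\mathrm{err}(\hat K)\le50\,\mathrm{opt}+\epsilon.$$
*For $\epsilon\ge d^{-1/2}$, the number of examples and operations is*
$$\exp\Big(O\Big(\frac{\sqrt d}{\epsilon}\,\log\frac1\epsilon\,\log d\Big)\Big).$$

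The same argument shows that the Hermite coefficients of degree at most $k$ determine a convex set up to error $\epsilon$. This gives a small cover of the class.

**Corollary 3.5.** *There is a family of at most $(C/\epsilon)^{3M/2}$ convex sets such that every convex set is within Gaussian measure $\epsilon$ of one of them. Consequently, for $\epsilon\ge d^{-1/2}$, the number of examples in Theorem 3.4 (with a larger constant in the exponent) suffices for each of the following tasks: finding a convex set with error at most $\mathrm{opt}+\epsilon$, estimating $\mathrm{opt}$ to within $\epsilon$, and testing convexity.*

Both results are proved in Appendix A.4.

### 3.4 Lower bounds, with and without counterfactual queries

**Theorem 3.6.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$ and $d^{-1/2}\le\epsilon\le10^{-3}$.*

*(a) Learning convex sets to error $\epsilon$ requires at least $\exp(c\sqrt d/\epsilon)$ noiseless examples and adaptive counterfactual queries in total.*

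*(b) Testing convexity requires at least $\exp(c\sqrt d/\epsilon)$ examples.*

The proof (Appendix A.5) places about $e^{R^2/2}$ random facets at distance about $R$ from the origin. The points that violate exactly one facet have measure of order at least $\sqrt d/R^2$. For $R^2$ a small multiple of $\sqrt d/\epsilon$, the learner must therefore determine which of these facets are present.

Together with Theorem 3.4 and Corollary 3.5, this answers the question of the introduction.

**Corollary 3.7.** *For $d\ge d_0$ and $d^{-1/2}\le\epsilon\le10^{-3}$, each of the following quantities is $\exp(\tilde\Theta(\sqrt d/\epsilon))$:*

- *the time and sample complexity of noiseless learning, with or without counterfactual queries;*
- *the sample complexity of agnostic learning;*
- *the sample complexity of convexity testing.*

**Remark 3.8 (Accuracy at a given budget).** For $\epsilon=d^{-a}$ with $0<a<1/2$, the complexity is $\exp(d^{1/2+a+o(1)})$. The earlier upper bound was $\exp(d^{1/2+2a+o(1)})$, which is subexponential only for $a<1/4$. Subexponential learning is in fact possible for every $a<1/2$, and impossible at $a=1/2$.

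## 4 Conclusion

Smoothing a convex classifier can blur much more mass than it misclassifies. We quantified this by comparing the classifier with its tangent halfspaces along inverse counterfactual regions. The comparison determines the dependence on accuracy in learning and testing convex sets under the Gaussian distribution, up to logarithmic factors in the exponent.

**Limitations and Future Work:** The exponents in our upper and lower bounds differ by a factor $O(\log d\,\log(1/\epsilon))$, and we do not close this gap. The efficient algorithm loses a constant factor on $\mathrm{opt}$, which we have not optimized, and its output need not be convex. The procedures in Corollary 3.5 search over a cover, so they are efficient only in the number of examples. The results are theoretical, and we report no experiments. Extensions to other log-concave distributions and to unions of convex sets remain to be studied.

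**Broader Impact:** Theorem 3.6 shows that, for worst-case convex classifiers in high dimension, counterfactual explanations reduce the cost of reconstruction by at most logarithmic factors in the exponent. This is not a privacy guarantee for any particular model, since structured classifiers can be much easier to reconstruct.

## A Proof of Theoretical Results

### A.1 Proof of Lemma 2.3

Let $\tau(z)>0$ be the largest radius of a ball contained in $K$ that touches $\partial K$ at $z$. The principal curvatures at $z$ satisfy $0\le\kappa_i(z)\le1/\tau(z)$. Define
$$J_z(r)=\prod_{i=1}^{d-1}(1+r\kappa_i(z))\quad\text{for }r>-\tau(z),\qquad J_z(r)=0\quad\text{otherwise}.$$
This function is nondecreasing, and $J_z(0)=1$.

For $r>-\tau(z)$, the point $z$ is the unique nearest boundary point to $z+r\nu(z)$. For $r\ge0$ this follows from convexity. For $r<0$, the ball of radius $|r|$ about $z+r\nu(z)$ lies, apart from $z$, in the interior of the touching ball.

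Conversely, if $z$ is a closest counterfactual of $x$, then $x=z+s(x)\nu(z)$ and $s(x)\ge-\tau(z)$. The map $(z,r)\mapsto z+r\nu(z)$ is $C^1$, and it sends the null set $\{r=-\tau(z)\}$ to a null set. It therefore maps $\{r>-\tau(z)\}$ injectively onto a set of full measure, with Jacobian $J_z(r)$. The area formula gives (1). ∎

### A.2 Proof of Lemma 3.1

**Part (a).** By continuity we may assume that $\partial K$ is $C^2$. Write $v=\gamma(K)$, $d\mu=\varphi\,dS$ on $\partial K$, and $a(z)=\langle z,\nu(z)\rangle$. Consider the weight
$$W(x)=1+\big||x|-\sqrt d\big|.$$
It is $1$-Lipschitz and at least $1$. Also $\mathbb EW(X)\le1+\mathbb E\big||X|^2-d\big|/\sqrt d\le1+\sqrt2$.

For $0\le r\le1$ we have
$$W(z+r\nu)\ge W(z)/2,\qquad m_z(r)\ge\varphi(z)\,e^{-ra(z)-1/2}.$$
Applying (1) to $W$ and keeping only these values of $r$ gives
$$\int W(z)\Big(\int_0^1e^{-ra(z)}dr\Big)d\mu(z)\le2\sqrt e\,(1+\sqrt2)\le10.$$
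The inner integral is at least $1/(1+a_+)$, and it is also at least $a_-/2$. Hence
$$\int\frac{W}{1+a_+}\,d\mu\le10,\qquad\int a_-\,d\mu\le20.\tag{3}$$

Next, apply the divergence theorem to the Lipschitz vector field $x\varphi(x)/W(x)$:
$$\int\frac aW\,d\mu=\int_K\Big(\frac{d-|x|^2}{W(x)}+\big\langle x,\nabla(1/W)(x)\big\rangle\Big)d\gamma.$$
Both terms of the integrand are nonpositive when $|x|>\sqrt d$. When $|x|<\sqrt d$, they are at most $2\sqrt d$ and $\sqrt d$ respectively. Together with (3), this gives $\int(a_+/W)\,d\mu\le3\sqrt d\,v+20$.

By the Cauchy–Schwarz inequality,
$$\Gamma(K)^2\le\int\frac W{1+a_+}\,d\mu\cdot\int\frac{1+a_+}W\,d\mu\le10\big(\Gamma(K)+3\sqrt d\,v+20\big).$$
Since $10\,\Gamma(K)\le\Gamma(K)^2/2+50$, part (a) follows.

**Part (b).** Let $\omega$ be the area of the unit sphere. The density of $\log|X|$ at $\log u$ is $\omega u^d(2\pi)^{-d/2}e^{-u^2/2}$. It is largest at $u=\sqrt d$, where Stirling's inequality bounds it by $\sqrt{d/\pi}\le\sqrt d$.

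A boundary point with $\langle z,\nu\rangle>0$ is the last point of $K$ on its ray from the origin. The map $z\mapsto z/|z|$ is therefore injective on these points, and its Jacobian is $\langle z,\nu\rangle/|z|^d$. After this change of variables, the integral in (b) is an integral of $|z|^d\varphi(z)$ over part of the unit sphere. It is thus at most $\omega\sup_x|x|^d\varphi(x)\le\sqrt d$.

**Part (c).** A ray from the origin meets $K$ in an interval $[u_0,u_1]$, or not at all. On that ray, $K\triangle\rho^{-1}K$ is contained in $[u_0,u_0/\rho]\cup[u_1,u_1/\rho]$. The radius $|X|$ is independent of the direction of $X$. By the density bound above, each of the two intervals has probability at most $\sqrt d\log(1/\rho)$. ∎

### A.3 Proof of Theorem 3.2

Keep $f$ fixed. Replacing $K$ by $K'$ changes both $\xi$ and the left-hand side by at most $\gamma(K\triangle K')$. Every convex set is a limit, in this distance, of convex bodies with $C^2$ boundary. We may therefore assume that $K$ is such a body.

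**Setup.** Put $L=\rho^{-1}K$, $t=\sigma/\rho\le2\sigma$, and $\tilde f(x)=f(\rho x)$. Then $h(x)=\mathbb E\tilde f(x+tG)$. Since $\log(1/\rho)\le\sigma^2$, Lemma 3.1(c) gives
$$\gamma(K\triangle L)\le2\sigma^2\sqrt d.\tag{4}$$
It therefore suffices to bound the measure of
$$B=\{x\in L:h(x)\le\tfrac12+\eta\}\cup\{x\notin L:h(x)\ge\tfrac12-\eta\}.$$
From now on, $s$, $\nu$, $J_z$ and $m_z$ refer to $L$. Define
$$v=\gamma(L),\qquad\Lambda=\big(500+60\sqrt d\,v\big)^{1/2},\qquad\delta=23t+60t^2\sqrt d.$$
Note that $\delta=O(\sigma+\sigma^2\sqrt d)$.

Suppose first that $v<t\Lambda$. Then $v^2<500t^2+60t^2\sqrt d\,v$, so $v\le\delta$. We have $B\subseteq L\cup\{h\ge5/12\}$ and $\mathbb Eh(X)=\mathbb Ef(X)\le\gamma(K)+\xi$. Markov's inequality and (4) finish this case.

Assume from now on that $v\ge t\Lambda$. Since $\Lambda\ge\sqrt{500}$, we then have
$$t\Lambda\le1,\qquad\frac{t^2\Lambda^2}v=\frac{500t^2}v+60t^2\sqrt d\le\delta.\tag{5}$$

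Let $L_r=\{s\le r\}$ and $V(r)=\gamma(L_r)$. The function $s$ is convex, so $V$ is log-concave. By the coarea formula, $V$ is absolutely continuous. Comparing that formula with (1) gives, for almost every $r$,
$$V'(r)=\Gamma(L_r)=\int_{\partial L}m_z(r)\,dS(z),\tag{6}$$
where all three terms are zero if $L_r$ is empty.

Let $\beta\ge0$ be the left derivative of $\log V$ at $0$. Lemma 3.1(a) gives $\Gamma(L_r)\le\Lambda$ for $r\le0$. Hence $\beta\le\Lambda/v$ and $t\beta\le1$. By log-concavity,
$$V(r)\le ve^{\beta r}\ \text{ for all }r,\qquad V'\ge\beta V\ \text{ a.e. on }r<0,\qquad V'\le\beta V\ \text{ a.e. on }r>0.\tag{7}$$
In particular $V(3t)\le e^3v$. A second use of Lemma 3.1(a) now gives
$$V'(r)\le5\Lambda\quad\text{for almost every }r\le3t.\tag{8}$$

**Step 1: The average discrepancy from the tangent halfspace.** For $z\in\partial L$, let $H_z=\{y:\langle y-z,\nu(z)\rangle\le0\}$. This halfspace contains $L$. For a point $x$ with unique closest counterfactual $z$, define
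$$D(x)=\mathbb E\,\big|\tilde f-\mathbf 1_{H_z}\big|(x+tG).$$
Since $\mathbb P[x+tG\in H_z]=\Phi(-s(x)/t)$, we have
$$\big|h(x)-\Phi(-s(x)/t)\big|\le D(x).\tag{9}$$
Because $L\subseteq H_z$, the triangle inequality gives
$$D(x)\le\mathbb E\,|\tilde f-\mathbf 1_L|(x+tG)+\Phi(-s(x)/t)-\mathbb P[x+tG\in L].$$

Now average over $x\sim\gamma$. The vector $\rho(X+tG)$ has law $\gamma$, so the first term averages to $\xi$ and the last probability averages to $\gamma(K)$. By (7) and (5), the middle term averages to
$$\mathbb P[s(X)\le tZ]=\mathbb EV(tZ)\le ve^{t^2\beta^2/2}\le v+vt^2\beta^2\le v+\delta.$$
Using (4), we conclude that
$$\mathbb ED(X)\le\xi+\delta+2\sigma^2\sqrt d.\tag{10}$$

**Step 2: The misclassified length of each ray.** For $u\ge0$ we have $\Phi(u)-\frac12\ge\frac13\min(u,1)$. By (9), almost every $x\in B$ therefore satisfies
$$\tfrac13\min\big(|s(x)|/t,\,1\big)\le D(x)+\eta.$$
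Since $\eta\le1/12$, the set $B$ is covered, up to a null set, by
$$B_1=\{D\ge1/4\},\qquad B_2=\{|s|\le6t\eta\},\qquad B_3=\{|s|\le\min(t,\,6tD)\}.$$
Markov's inequality gives $\gamma(B_1)\le4\,\mathbb ED(X)$. By (8) and (5), $\gamma(B_2)\le12t\eta\cdot5\Lambda\le60\eta$.

To treat $B_3$, fix $z\in\partial L$ and put $g=|\tilde f-\mathbf 1_{H_z}|$. For all real $r$, define
$$D_z(r)=\mathbb E\,g(z+r\nu(z)+tG),\qquad I_z=\int_{-2t}^{2t}D_z(r)\,dr.$$
Whenever $m_z(r)>0$, we have $D_z(r)=D(z+r\nu(z))$. Shifting the Gaussian gives
$$e^{r^2/(2t^2)}D_z(r)=\mathbb E\big[g(z+tG)\,e^{r\langle G,\nu(z)\rangle/t}\big],$$
and the right-hand side is a convex function of $r$. For $|r|\le t$, Jensen's inequality on $[r-t,r+t]$ then yields
$$I_z\ge2te^{-2}D_z(r).$$
So every $r$ with $|r|\le\min(t,6tD_z(r))$ satisfies $|r|\le3e^2I_z$. The set of such $r$ has length at most $\min(2t,45I_z)$.

Let $\underline m_z$ and $\overline m_z$ be the infimum and supremum of $m_z$ on $[-2t,2t]$. The ray through $z$ contributes to $\gamma(B_3)$ at most
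$$\overline m_z\min(2t,45I_z)\le45\,\underline m_zI_z+2t(\overline m_z-\underline m_z)\le45\int D_z(r)\,m_z(r)\,dr+2t(\overline m_z-\underline m_z).$$
Integrating over $z$ and using (1),
$$\gamma(B_3)\le45\,\mathbb ED(X)+2t\int_{\partial L}(\overline m_z-\underline m_z)\,dS(z).\tag{11}$$

**Step 3: The variation of the ray densities.** Choose $r_0\in(-3t,-2t)$ and $r_1\in(2t,3t)$ at which (6) and (7) hold. Since $J_z$ is nondecreasing, $m_z$ can decrease only through its Gaussian factor. The logarithmic derivative of that factor is $-\langle z+r\nu(z),\nu(z)\rangle$. Hence the negative variation of $m_z$ on $[r_0,r_1]$ is at most
$$n_z=\int_{r_0}^{r_1}\langle z+r\nu(z),\nu(z)\rangle_+\,m_z(r)\,dr.$$
The total variation equals the net increase plus twice the negative variation. Therefore
$$\overline m_z-\underline m_z\le m_z(r_1)-m_z(r_0)+2n_z.\tag{12}$$

On the ray through $z$ we have $\nabla s=\nu(z)$, and $\nabla s$ is the outer normal of the level sets $L_r$. By (1), the coarea formula and Lemma 3.1(b),
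$$\int_{\partial L}n_z\,dS(z)=\int_{r_0}^{r_1}\int_{\partial L_r}\langle x,\nabla s(x)\rangle_+\,\varphi(x)\,dS(x)\,dr\le6t\sqrt d.$$
For the net increase, (6), (7) and (8) give
$$\int_{\partial L}\big(m_z(r_1)-m_z(r_0)\big)dS(z)=V'(r_1)-V'(r_0)\le\beta\big(V(r_1)-V(r_0)\big)\le\frac\Lambda v\cdot30t\Lambda.$$
By (12) and (5), the last term of (11) is at most $60\delta+24t^2\sqrt d$.

Adding the bounds for $B_1$, $B_2$ and $B_3$, we obtain
$$\gamma(B)\le49\,\mathbb ED(X)+60\eta+60\delta+24t^2\sqrt d.$$
Together with (10) and (4), this proves the theorem. ∎

### A.4 Proof of Theorem 3.4 and Corollary 3.5

With the parameters (2), we have $\sigma\le\eta$, $\sigma^2\sqrt d\le\eta$ and $\rho^{2k}\le\eta^3$. Both proofs use the following consequence of Theorem 3.2.

**Lemma A.1.** *If $c_0$ is small enough, the following holds. Let $K$, $f$ and $\xi$ be as in Theorem 3.2, and suppose that $\|p-T_\rho f\|^2\le20\eta^3$. Then*
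$$\gamma\big(K\triangle\{p\ge1/2\}\big)\le49\xi+\epsilon/2.$$

*Proof.* The set where $|p-T_\rho f|>\eta$ has measure at most $20\eta$. Every other point of $K\triangle\{p\ge1/2\}$ lies in the set bounded in Theorem 3.2. The total measure is at most $49\xi+(3C+20)\eta$. Choose $c_0\le1/12$ with $(3C+20)c_0\le1/2$. ∎

**Proof of Theorem 3.4.** Let $f(x)=\mathbb E[Y\mid X=x]$. Then $\mathrm{err}(K)=\mathbb E|f(X)-\mathbf 1_K(X)|$ for every set $K$. Each $\hat c_\alpha$ is an unbiased estimate of the corresponding Hermite coefficient of $f$, with variance at most $1/n$. By Parseval's identity and $\|f\|\le1$,
$$\mathbb E\|p-T_\rho f\|^2\le M/n+\rho^{2k}\le2\eta^3.$$
So $\|p-T_\rho f\|^2\le20\eta^3$ with probability at least $0.9$.

Choose a convex $K$ with $\xi=\mathrm{err}(K)\le\mathrm{opt}+\epsilon/100$. On the event above, Lemma A.1 gives
$$\mathrm{err}(\hat K)\le\xi+49\xi+\epsilon/2\le50\,\mathrm{opt}+\epsilon.$$
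The algorithm evaluates $M$ polynomials at $n$ points, which takes $\mathrm{poly}(M,1/\epsilon)$ operations. Finally, $M\le(d+1)^k$, and $k=O((\sqrt d/\epsilon)\log(1/\epsilon))$ when $\epsilon\ge d^{-1/2}$. ∎

**Proof of Corollary 3.5.** For a convex set $K$, let $w(K)\in\mathbb R^M$ list the Hermite coefficients of $\mathbf 1_K$ of degree at most $k$. This vector lies in the unit ball.

Suppose that $|w(K)-w(K')|\le\eta^{3/2}$. Let $p$ be the part of $T_\rho\mathbf 1_K$ of degree at most $k$. Then $p$ is within squared distance $2\eta^3$ of both $T_\rho\mathbf 1_K$ and $T_\rho\mathbf 1_{K'}$. Applying Lemma A.1 twice with $\xi=0$ gives $\gamma(K\triangle K')\le\epsilon$.

Take a maximal family of convex sets whose vectors $w(K)$ are pairwise more than $\eta^{3/2}$ apart. It is an $\epsilon$-cover, and a volume comparison bounds its size by $(3\eta^{-3/2})^M$.

Now use the cover for accuracy $\epsilon/10$, with the corresponding value of $M$. By Hoeffding's inequality and a union bound, $O(M\epsilon^{-2}\log(1/\epsilon))$ examples estimate the errors of all its members to within $\epsilon/10$, with probability at least $2/3$. The member with the least empirical error then has error at most $\mathrm{opt}+3\epsilon/10$. Its empirical error is within $\epsilon/5$ of $\mathrm{opt}$. Comparing this empirical error with $\epsilon/2$ tests convexity. ∎

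### A.5 Proof of Theorem 3.6

**The construction.** Set
$$R^2=\frac{\sqrt d}{1000\,\epsilon},\qquad N=\lceil1/\bar\Phi(R)\rceil.$$
Then $\sqrt d\le R^2\le d/1000$. All estimates below hold for large $d$, uniformly in $\epsilon$. In particular $N\le e^{0.55R^2}$. We will also use the bound $\mathbb P[|G|>1.1\sqrt d]\le e^{-d/200}$.

Draw $g_1,\dots,g_N\sim\gamma$ independently, and let
$$E_i=\{x:\langle g_i,x\rangle>R\sqrt d\}.$$
A fixed point $x$ lies in each $E_i$ independently, with probability $q(x)=\bar\Phi(R\sqrt d/|x|)$. It avoids all of them with probability $F(x)=(1-q(x))^N$.

Consider the shell
$$S=\{x:\sqrt d\,(1-R^{-2})\le|x|\le\sqrt d\}.$$
Its width is $\sqrt d/R^2=1000\epsilon\le1$. The density of $|X|$ is at least $1/6$ on $[\sqrt d-1,\sqrt d]$, so $\gamma(S)\ge160\epsilon$.

As $R\to\infty$, the ratio $\bar\Phi(R/(1-R^{-2}))/\bar\Phi(R)$ tends to $e^{-1}$. Hence $Nq(x)\in[1/3,1.1]$ on $S$. It follows that, for $x\in S$,
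$$Nq(x)(1-q(x))^{N-1}\ge\tfrac15,\qquad\tfrac14\le F(x)\le\tfrac34.\tag{13}$$

**Part (a).** Let $U_i=(S\cap E_i)\setminus\bigcup_{j\ne i}E_j$. These sets are disjoint subsets of $S$, and (13) gives $\mathbb E\sum_i\gamma(U_i)\ge\gamma(S)/5$. With probability $1-o(1)$, every $|g_i|$ is at most $1.1\sqrt d$. We can therefore fix a realization for which
$$u:=\sum_i\gamma(U_i)\ge\gamma(S)/6>4\epsilon,\qquad\max_i\gamma(U_i)\le\bar\Phi(R/1.1)\le e^{-R^2/3}.$$

For $b$ uniform in $\{0,1\}^N$, let the target be the convex set
$$K_b=\mathbb R^d\setminus\bigcup_{i:\,b_i=1}E_i.$$
Fix any hypothesis $A$. The quantity $\gamma(U_i\cap(A\triangle K_b))$ depends only on $b_i$. It lies in $[0,\gamma(U_i)]$ and has mean $\gamma(U_i)/2$. By Hoeffding's inequality,
$$\mathbb P_b\big[\gamma(A\triangle K_b)\le\epsilon\big]\le\exp\Big(-\frac{2(u/4)^2}{\sum_i\gamma(U_i)^2}\Big)\le\exp\Big(-\frac\epsilon2\,e^{R^2/3}\Big).\tag{14}$$

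Now fix the learner's random bits and the locations of its random examples. A closest counterfactual of $x$ is the projection of $x$ onto an intersection of at most $d$ of the fixed hyperplanes $\partial E_i$. Each query or example therefore has at most $(2N+2)^d$ possible answers. A learner that uses $Q$ of them has at most $(2N+2)^{dQ}$ possible outputs.

By (14) and a union bound, success with probability $2/3$ requires
$$dQ\log(2N+2)\ge\frac\epsilon2\,e^{R^2/3}-1.$$
Since $R^2\ge\sqrt d$ and $\epsilon\ge d^{-1/2}$, this forces $Q\ge e^{R^2/4}$ for large $d$.

**Part (b).** Let $n\le e^{R^2/10}$. Write $\mathcal P$ for the law of $n$ independent examples in which $Y$, given $X$, is Bernoulli with mean $F(X)$. We show that $\mathcal P$ is within total variation distance $o(1)$ of the examples from a random convex set. We then show the same for a random set that is far from convex.

*Convex sets.* Take $K=\mathbb R^d\setminus\bigcup_iE_i$, with the $g_i$ random. Except with probability $n^2e^{-d/200}=o(1)$, the sample points satisfy
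$$|x_j|\le1.1\sqrt d\quad\text{and}\quad|x_j+x_l|\le1.1\sqrt{2d}\qquad\text{for all }j\ne l.$$
Fix such points. The sets $I_i=\{j:x_j\in E_i\}$ are independent and identically distributed, and the label of $x_j$ is $\mathbf 1[j\notin\bigcup_iI_i]$.

Let $I'$ contain each $j$ independently with probability $q(x_j)$. Replacing the $I_i$ by independent copies of $I'$ produces exactly the labels of $\mathcal P$. Put $\lambda=e^{-R^2/1.21}$. For $j\ne l$, the Gaussian tail bound gives
$$\mathbb P[j,l\in I_1]\le\mathbb P\big[\langle g_1,x_j+x_l\rangle>2R\sqrt d\big]\le\lambda,\qquad\mathbb P[j,l\in I']\le\lambda.$$
So each of $I_1$ and $I'$ has two or more elements with probability at most $n^2\lambda$. Each equals $\{j\}$ with a probability in $[q(x_j)-n\lambda,\,q(x_j)]$. Their total variation distance is thus at most $3n^2\lambda$. Summing over $i$, the two laws of the labels differ by at most
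$$3Nn^2\lambda\le3e^{(0.55+0.2-0.82)R^2}=o(1).$$

*Sets far from convex.* Partition $\mathbb R^d$ into $\ell$ cells of measure $1/\ell$, and give each cell an independent uniform number in $[0,1]$. Let $A$ consist of the points $x$ whose cell has a number at most $F(x)$. Points in different cells receive independent labels with means $F(x)$. The examples from $A$ are therefore within total variation distance $n^2/\ell$ of $\mathcal P$.

For a fixed set $K$, the measure $\gamma(A\triangle K)$ is a sum of $\ell$ independent terms in $[0,1/\ell]$. By (13), its mean is at least $\gamma(S)/4\ge40\epsilon$. Apply Hoeffding's inequality to each member of the finite $\epsilon$-cover in Corollary 3.5. As $\ell\to\infty$, with probability tending to $1$, the set $A$ is at distance at least $\epsilon$ from every convex set.

For $\ell$ large, a tester with $n$ examples thus accepts the two random sets with probabilities that differ by $o(1)$. It cannot be correct with probability $2/3$ on both. Since $R^2=\sqrt d/(1000\epsilon)$, both parts hold with $c=10^{-4}$. ∎
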